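# Structure Sensitive Entropy Is Essentially Unique: An Aczél–Forte–Ng Theorem for Finite Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

What should the entropy of a random letter be when the alphabet is a finite metric space? Sattath proposed one answer, $H_U$, for ultrametrics and another, $H_R$, for the real line. We approach the question through four axioms. An entropy must not increase under 1-Lipschitz maps. It must be subadditive on pairs, which carry the maximum distance, additive on independent pairs, and small for small probabilities. Call it calibrated if a fair bit whose outcomes are at distance $r$ has entropy $r$. We prove that: a) every calibrated entropy equals $H_U$ on ultrametric spaces, and these are the only spaces on which all calibrated entropies agree; b) on every finite metric space a calibrated entropy lies between $0.099$ and $e$ times the area under the worst-case rate–distortion curve, so any two agree within a factor of 28; c) the values possible for a given source fill an interval, whose ends are a layered zero-error capacity and a progressive coding cost. On the real line this interval contains $H_R$. Without calibration, an entropy is still determined by its values on fair bits, up to a factor $1-\varepsilon$ and a rescaling of distances by $O(1/\varepsilon)$. This trade-off has the optimal order.

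# Introduction

Sattath (1) asked how information theory should treat letters that resemble each other to varying degrees. He described structure by a measure on partitions and obtained the entropies $H_U$ and $H_R$. Two matters were left unsettled. A distance does not single out a measure on partitions, and quite different approaches might exist (his section 2.8). Also, the construction for the line does not extend to Euclidean distance (his section 3.3). Other distance-sensitive entropies are in use as well, see Leinster (2). How much freedom is there in choosing one?

For alphabets without structure the answer is classical. Aczél, Forte and Ng (3) showed that a symmetric, expansible, subadditive and additive function that is small for small probabilities is a multiple of Shannon's entropy. We replace symmetry and expansibility by a data processing axiom and answer the question for all finite metric spaces. The axioms mention no partitions, trees, codes or logarithms.

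Part 1 states the axioms and deduces concavity and grouping from them. The formula for $H_U$, including its measure on partitions, then becomes a theorem.

Part 2 contains the main result: on arbitrary finite metric spaces, a calibrated entropy is determined up to a universal constant. The constant depends on neither the size nor the geometry of the alphabet. This part also identifies the exact range of possible values.

Part 3 shows that on the real line $H_R$ lies in this range. It deduces that exact uniqueness fails on every space that is not ultrametric.

| Alphabet | all distances $r$ | ultrametric | any finite metric | real numbers |
|---|---|---|---|---|
| Values of calibrated entropies | $rH$ | $H_U$ | an interval with ends in ratio below 28 | an interval containing $H_R$ |
| Part | 1 | 1 | 2 | 3 |

The closest earlier work concerns the asymptotic spectrum of graphs (4–6) and ultrametric subsets of metric spaces (7–9). Section 2.5 explains what is taken from each.

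# Part 1 – Four axioms and their meaning for hierarchical structures

After an example and the definitions, this part shows that every entropy measures the size of a type class. Ultrametric spaces are then easy to treat.

## Section 1.1 Too many candidates

Take three equiprobable letters at the points $0,1,2$. Their entropy $H_R$ is about $1.84$. If $\{0,1\}$ is treated as a cluster at distance 2 from the third letter, $H_U$ gives $2.50$. The area under the rate–distortion curve of Section 2.1 is $2.25$. It will follow from our results that the first and third numbers are values of calibrated entropies, while the second is not.

## Section 1.2 Definitions and axioms

Logarithms are to base 2. The symbols $H$, $I$ and $h$ denote Shannon's entropy, mutual information and the binary entropy function. Auxiliary random variables take finitely many values unless stated otherwise.

**Definition 1.2.1.** (sources):

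1. A *space* is a finite non-empty metric space $(A,D)$. A product of spaces carries the maximum of the coordinate distances. $[N]_r$ is the space of $N$ points at mutual distance $r$.
2. A *source* is a random letter $X$ of a space, with law $P$. The letter $\Delta$ denotes a positive upper bound on the diameter of its support. The source on $[2]_r$ with law $(p,1-p)$ is $b_r(p)$.
3. $Y$ is a *contraction* of $X$ if $Y=f(X)$, where $f$ is 1-Lipschitz on the support of $X$.
4. For a function $F$ on sources, $F(X|W)=\sum_w \Pr[W=w]\,F(X|W=w)$.

**Axiomatization 1.2.2.** An *entropy* is a real function $F(X)=F(A,D,P)$ that satisfies:

- **E1. Data processing.** $F(Y)\le F(X)$ if $Y$ is a contraction of $X$.
- **E2. Subadditivity.** $F(X,Y)\le F(X)+F(Y)$.
- **E3. Additivity.** Equality holds in E2 if $X$ and $Y$ are independent.
- **E4. Smallness.** For every $r$, $F(b_r(p))\to0$ as $p\to0$.

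The *gauge* of $F$ is $\varphi(r)=F(b_r(1/2))$, with $\varphi(0)=0$. We call $F$ *calibrated* if $\varphi(r)=r$.

By E1, $F$ is invariant under isometries and ignores letters of probability zero. By E3 it vanishes on constants, so $F\ge0$. The gauge is nondecreasing. We call any nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ a gauge.

**Note 1.2.3.** The maximum is the only monotone rule for combining distances under which $[N]_r\times[N']_r=[NN']_r$. Thus it is forced if a pair of structureless sources is to be structureless. It differs from the product of partition structures in (1), which chooses a partition independently in each coordinate.

**Definition 1.2.4.** (integrals and ultrametric entropy): Let $d_0>\dots>d_k=0$. If $g$ is constant on each $[d_j,d_{j-1})$ and zero on $[d_0,\infty)$, put

$$\int g\,d\varphi=\sum_{j=1}^k g(d_j)\big(\varphi(d_{j-1})-\varphi(d_j)\big).$$

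This is linear and monotone in $g$, and unchanged when the list is refined. For an ultrametric source let $s_r(X)$ be the closed ball of radius $r$ around $X$. With a list that contains all the distances, define

$$H_U^\varphi(X)=\int H(s_r(X))\,d\varphi(r)=\sum_{j=1}^k\varphi(d_{j-1})\,H\big(s_{d_j}(X)\,\big|\,s_{d_{j-1}}(X)\big).$$

Here and below, $\varphi$ is omitted from the notation when $\varphi(r)=r$. In that case this is Sattath's $H_U$ (his Theorem 1.3.9).

## Section 1.3 Entropy as the size of a type class

**Definition 1.3.1.** (size functions): Write $A\le B$ if some map from $A$ to $B$ decreases no distance. A *size function* is a real function $\psi$ on spaces that is monotone for $\le$ and satisfies $\psi(A\times B)=\psi(A)+\psi(B)$. Its gauge is $\varphi(r)=\psi([2]_r)$.

When $nP$ is integral, the *type class* $T_n(X)\subseteq A^n$ consists of the words with letter frequencies $P$.

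**Theorem 1.3.2.** Let $\psi$ be a size function with gauge $\varphi$. For rational $P$ the limit

$$F(X)=\lim_n \psi(T_n(X))/n$$

exists. It extends continuously in $P$ to an entropy with gauge $\varphi$, and every entropy arises in this way. Moreover:

1. (conditioning) $F(X|W)\le F(X)\le F(X|W)+\varphi(\Delta)I(X;W)$. In particular $F$ is concave in $P$, and $F(X)\le\varphi(\Delta)H(X)$.
2. (grouping) Let $M$ be the cluster containing $X$ in a partition of its support. Suppose that distances are at most $r$ inside clusters and exactly $r$ between clusters. Then $F(X)=\varphi(r)H(M)+F(X|M)$.
3. (continuity) For two laws on $A$ at total variation distance $\varepsilon$, the values of $F$ differ by at most $\varphi(\operatorname{diam}A)\,(\varepsilon\log|A|+h(\varepsilon))$.
4. (rate) If $nP$ is integral, then $nF(X)\le\psi(T_n(X))+\varphi(\Delta)|A|\log(n+1)$.

**Proof**: See the Appendix.

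## Section 1.4 The hierarchical case

**Theorem 1.4.1.** An entropy with gauge $\varphi$ equals $H_U^\varphi$ on every ultrametric source.

**Proof**: List the distances as $d_0>\dots>d_k=0$. Within a ball of radius $d_{j-1}$, points of different balls of radius $d_j$ are at distance exactly $d_{j-1}$. Grouping gives

$$F(X|s_{d_{j-1}})=\varphi(d_{j-1})H(s_{d_j}|s_{d_{j-1}})+F(X|s_{d_j}).$$

Sum over $j$. ∎

Sattath assumed homogeneity and a grouping rule in order to define $H_U$. Both now follow from E1–E4 and calibration. Even without calibration, an entropy on a hierarchy must come from a measure on its partitions, namely $d\varphi$.

# Part 2 – Entropy on an arbitrary finite metric space

Section 2.1 constructs an entropy on all spaces, and Section 2.2 finds the range of all others. Sections 2.3 and 2.4 show that this range is short.

## Section 2.1 The rate–distortion curve

**Definition 2.1.1.** A variable $Z$ *localizes $X$ to $r$* if, given any value of $Z$, the support of $X$ has diameter at most $r$. Put

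$$K_X(r)=\min\{I(X;Z): Z\text{ localizes }X\text{ to }r\},\qquad H_K(X)=\int_0^\infty K_X(r)\,dr.$$

Replacing $Z$ by the conditional support, we may take $Z$ to be a random set $S\ni X$ of diameter at most $r$. So the minimum exists. The function $K=K_X$ is a nonincreasing, right-continuous step function. It is the rate–distortion function for worst-case distortion measured by diameter, studied by Posner and Rodemich (10). It is also Körner's entropy (11) of the graph joining letters at distance greater than $r$.

**Lemma 2.1.2.**

1. $K(r)=\min_\nu \mathbb E\log(1/a_\nu(X))$. Here $\nu$ ranges over laws on sets of diameter at most $r$, and $a_\nu(x)=\nu\{S: x\in S\}$.
2. Let $K(r|W)$ be the average of $K(r)$ over the conditional laws given $W$. Then $K(r|W)\le K(r)\le K(r|W)+I(X;W)$.
3. For fixed $r$, the map $X\mapsto K_X(r)$ is an entropy, equal to $H(s_r(X))$ on ultrametric sources. Hence $H_K$ is a calibrated entropy.

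**Proof**: 1. We have $I(X;S)=\min_\nu\mathbb E\,\mathrm{KL}(P_{S|X}\|\nu)$. For fixed $\nu$, the best choice of $P_{S|X=x}$ is $\nu$ conditioned on containing $x$.

2. By 1, $K(r)$ is concave in $P$, which gives the first inequality. For the second, choose $Z$ optimally for each value of $W$ and use the pair $(W,Z)$.

3. A variable that localizes $X$ also localizes its contractions, which gives E1. For E2, generate $Z$ from $X$ and $Z'$ from $Y$ by independent channels. Then $(Z,Z')$ localizes $(X,Y)$, and $I(X,Y;Z,Z')\le I(X;Z)+I(Y;Z')$. For E3, a variable $Z$ that localizes $(X,Y)$ localizes each of them, and independence gives $I(X,Y;Z)\ge I(X;Z)+I(Y;Z)$. E4 follows from $K\le H$. In an ultrametric space, $Z$ localizes $X$ to $r$ exactly when it determines $s_r(X)$. ∎

## Section 2.2 The range of possible values

**Definition 2.2.1.** (two coding problems):

1. A *progressive description* of $X$ consists of numbers $d_0>\dots>d_k=0$ and variables $Z_0,\dots,Z_k$. The variable $Z_0$ is constant, $Z_j$ determines $Z_{j-1}$, and $Z_j$ localizes $X$ to $d_j$. Write $Z(r)=Z_j$ on $[d_j,d_{j-1})$ and $Z(r)=Z_0$ for $r\ge d_0$. The cost of the description is
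$$\int I(X;Z(r))\,d\varphi(r)=\sum_j\varphi(d_{j-1})I(X;Z_j|Z_{j-1}).$$
The *progressive cost* $\overline H^\varphi(X)$ is the infimum of these costs.
2. A *layered code* of length $n$ for $X$ is a random word $Y\in A^n$ whose coordinate laws average to $P$, together with an ultrametric contraction $V$ of $Y$. The *layered capacity* $\underline H^\varphi(X)$ is the supremum of $H_U^\varphi(V)/n$ over all such codes.

In a layered code, a receiver who knows $Y$ up to a set of diameter $r$ decodes $s_r(V)$ without error. So $\underline H^\varphi$ is a many-level version of zero-error capacity within a type (12).

**Theorem 2.2.2.** For every gauge $\varphi$ and source $X$, the values $F(X)$ of the entropies with gauge $\varphi$ form exactly the interval

$$\big[\,\underline H^\varphi(X),\ \overline H^\varphi(X)\,\big].$$

**Proof**: Given a progressive description, 1.3.2.1 yields

$$F(X|Z_{j-1})\le F(X|Z_j)+\varphi(d_{j-1})I(X;Z_j|Z_{j-1}).$$

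Summing gives $F\le\overline H^\varphi$. The arguments for E1–E3 in 2.1.2.3 apply to whole families $Z(r)$, and $\overline H^\varphi(b_r(p))=\varphi(r)h(p)$. So $\overline H^\varphi$ is itself an entropy with gauge $\varphi$.

Given a layered code, Theorem 1.4.1, E1, E2 and concavity yield

$$H_U^\varphi(V)=F(V)\le F(Y)\le\sum_iF(Y_i)\le nF(X).\tag*{[1]}$$

So $F\ge\underline H^\varphi$. The Appendix shows that some entropy attains $\underline H^\varphi(X)$. Convex combinations give the intermediate values. ∎

## Section 2.3 Carving a source into separated clusters

Grouping applies only to separated clusters, and a general source has none. We create them by conditioning. The information spent on this is bounded by a drop of the rate–distortion curve.

**Lemma 2.3.1.** (carving): Let $r\ge0$, $\eta>0$ and $\sigma=r+2\eta$. There is a random family $W$ of clusters, at mutual distances greater than $\eta$, one of which contains $X$. If $M$ denotes that cluster, then

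$$I(X;W)\le K(r)-K(\sigma),\qquad H(M|W)\ge K(\sigma).$$

**Proof**: Let $\nu$ attain $K(r)$ in 2.1.2.1. Put $a(x)=a_\nu(x)$ and $a^+(x)=\nu\{S:D(x,S)\le\eta\}$. Draw $S_1,S_2,\dots$ independently from $\nu$. Let $C_i$ consist of the points of $S_i$ that are farther than $\eta$ from all of $S_1,\dots,S_{i-1}$. Let $\Omega$ be the unordered family of the non-empty $C_i$. Its members have diameter at most $r$ and mutual distances greater than $\eta$.

A letter $x$ is covered by $\Omega$ exactly when the first $S_i$ within distance $\eta$ of $x$ contains $x$. This has probability $a(x)/a^+(x)$. Given $X=x$, let $W$ have the law of $\Omega$ conditioned on covering $x$. Then

$$I(X;W)\le\mathbb E\,\mathrm{KL}(P_{W|X}\|P_\Omega)=\mathbb E\log\frac1{a(X)}-\mathbb E\log\frac1{a^+(X)}\le K(r)-K(\sigma).$$

The last step applies 2.1.2.1 to the $\eta$-neighbourhoods of the sets $S$, which have diameter at most $\sigma$.

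The pair $(W,M)$ localizes $X$ to $r$, and $M$ is a function of $(X,W)$. Hence $K(r)\le I(X;W)+H(M|W)$, which gives the second claim. ∎

Now iterate, with parameters $r_j$, $\eta_j$ and $\sigma_j=r_j+2\eta_j$, where $\eta_1\ge\eta_2\ge\cdots$. Let $Q_0$ be constant. Apply the lemma to each conditional law of $X$ given $Q_{j-1}$, obtaining $W_j$ and $M_j$, and put $Q_j=(Q_{j-1},W_j,M_j)$. Define the loss, the gain and the remaining curve by

$$\ell_j=I(X;W_j|Q_{j-1}),\qquad g_j=H(M_j|Q_{j-1},W_j),\qquad K_j(r)=K(r|Q_j).$$

**Lemma 2.3.2.** For all $j\ge1$ and $r\ge0$,

$$\ell_j\le K_{j-1}(r_j)-K_{j-1}(\sigma_j),\qquad g_j\ge K_{j-1}(\sigma_j),\tag*{[2]}$$

$$K_j(r)\le K_{j-1}(r)\le K_j(r)+\ell_j+g_j.\tag*{[3]}$$

Every entropy with gauge $\varphi$ satisfies

$$F(X)\ge\sum_j\varphi(\eta_j)\,g_j.\tag*{[4]}$$

**Proof**: Averaging 2.3.1 gives [2], and averaging 2.1.2.2 gives [3]. Let $F_j$ denote $F$ computed with the distance $\min(D,\eta_j)$. By E1, $F\ge F_1\ge F_2\ge\cdots\ge0$. In this distance the clusters of $W_j$ satisfy the hypothesis of grouping. Therefore

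$$F_j(X|Q_{j-1})\ge F_j(X|Q_{j-1},W_j)=\varphi(\eta_j)g_j+F_j(X|Q_j)\ge\varphi(\eta_j)g_j+F_{j+1}(X|Q_j).$$

Sum over $j$. ∎

## Section 2.4 The uniqueness theorem

**Theorem 2.4.1.** Let $X$ be a source on any finite metric space.

1. Every calibrated entropy satisfies
$$\frac{9}{32\ln17}\,H_K(X)\le F(X)\le e\,H_K(X).$$
The left constant exceeds $0.099$, so any two calibrated entropies agree within a factor of 28.
2. Every entropy with gauge $\varphi$ satisfies, for every integer $m\ge2$,
$$\frac{m-1}{m+1}\int K_X(8mr)\,d\varphi(r)\le F(X)\le\int K_X(r/6)\,d\varphi(r).$$

**Proof**: Assume that $X$ is not constant. Let $\delta$ be the least positive distance in its support, and put $\Delta_j=2^{-j}\Delta$. By substitution, if $\theta$ is uniform on $[0,1]$, $\kappa>1$, $t_j=\kappa^{\theta-j}\Delta$ and $f\ge0$, then

$$\mathbb E\sum_{j\ge1}t_jf(t_j)=\frac1{\ln\kappa}\int_0^\Delta f(t)\,dt.\tag*{[5]}$$

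*Upper bound in 1.* Fix $\theta$ and put $t_j=e^{\theta-j}\Delta$. Draw sets $S_j$ attaining $K(t_j)$, independently given $X$, and let $Z_j=(S_1,\dots,S_j)$. Then $Z_j$ localizes $X$ to $t_j$, and to 0 once $t_j<\delta$. By conditional independence, $I(X;Z_j|Z_{j-1})\le K(t_j)$. Theorem 2.2.2 gives

$$F(X)\le\sum_jt_{j-1}K(t_j)=e\sum_jt_jK(t_j).$$

Average over $\theta$ using [5].

*Upper bound in 2.* Choose $J$ with $\Delta_J<\delta$ and form a Markov chain

$$X=X_J\to S_J\to X_{J-1}\to S_{J-1}\to\dots\to X_1\to S_1.$$

Here $S_j$ is drawn from $X_j$ by a channel attaining $K(\Delta_j)$, and $X_{j-1}$ is drawn from $S_j$ by the reverse channel. Each $X_j$ has law $P$, and both $X_j$ and $X_{j-1}$ lie in $S_j$. Thus $D(X,S_j)\le\sum_{i>j}\Delta_i\le\Delta_j$.

It follows that $Z_j=(S_1,\dots,S_j)$ localizes $X$ to $d_j=3\Delta_j$ for $j<J$, and $Z_J$ localizes it to $d_J=0$. For $r<d_{j-1}=6\Delta_j$, the Markov property gives

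$$I(X;Z_j)\le I(X_j;S_j)=K(\Delta_j)\le K(r/6).$$

Apply Theorem 2.2.2.

*Lower bound in 1.* Fix $\theta$ and carve with $\sigma_j=17^{\theta-j}\Delta$, $r_j=\sigma_j/4$ and $\eta_j=3\sigma_j/8$. Put $x_j=g_j-K_{j-1}(\sigma_j)\ge0$. By [2] and [3], $\ell_j+g_j\le K(r_j)+x_j$. Using [3] repeatedly,

$$g_j=x_j+K_{j-1}(\sigma_j)\ge x_j+K(\sigma_j)-\sum_{i<j}\big(K(r_i)+x_i\big).$$

Multiply by $\sigma_j$ and sum. Since $\sum_{j>i}\sigma_j=\sigma_i/16$, each $x_i$ has a positive coefficient and may be dropped. By [4],

$$F(X)\ge\frac38\sum_j\sigma_j\Big(K(\sigma_j)-\frac1{16}K(\sigma_j/4)\Big).$$

By [5], the average of the right side is at least $\frac38\left(1-\frac4{16}\right)H_K(X)/\ln17$.

*Lower bound in 2.* Put $\eta_j=\Delta_j/(4m)$. At step $j$, divide $[\Delta_{j+1},\Delta_j]$ into $m$ intervals of length $2\eta_j$. Let $[r_j,\sigma_j]$ be one on which $K_{j-1}$ drops least. By [2], $g_j\ge K_{j-1}(\Delta_j)$ for every $j$. Together with [2] and [3] this gives

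$$m\ell_j\le K_{j-1}(\Delta_{j+1})\le K_j(\Delta_{j+1})+\ell_j+g_j\le g_{j+1}+\ell_j+g_j.$$

So $\ell_j\le(g_j+g_{j+1})/(m-1)$. Writing $G_j=g_1+\dots+g_j$, we obtain

$$K(\Delta_j)\le K_{j-1}(\Delta_j)+\sum_{i<j}(\ell_i+g_i)\le G_j+\sum_{i<j}\ell_i\le\frac{m+1}{m-1}\,G_j.$$

Choose $J$ with $\Delta_J<\delta$, and let $G(r)$ be the sum of the $g_j$ with $j\le J$ and $\eta_j>r$. We claim that $K(8mr)\le\frac{m+1}{m-1}G(r)$ for all $r$.

- If $r\ge\eta_1$, then $8mr\ge\Delta$ and the left side is zero.
- If $\eta_{j+1}\le r<\eta_j$ with $j<J$, then $G(r)=G_j$ and $8mr\ge\Delta_j$.
- If $r<\eta_J$, then $G(r)=G_J$ and $K(8mr)\le H(X)=K(\Delta_J)$.

By [4], $F(X)\ge\int G\,d\varphi$, and the result follows. ∎

**Conclusion 2.4.2.** (a closed formula): Let $B(x,r)$ be the closed ball, and put $L(r)=\mathbb E\log\big(1/P(B(X,r))\big)$. Every calibrated entropy satisfies

$$0.099\int_0^\infty L(r)\,dr\le F(X)\le2e\int_0^\infty L(r)\,dr.$$

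**Proof**: It suffices to show that $L(r)\le K(r)\le L(r/2)$. If $S\ni X$ has diameter at most $r$, then $I(X;S)\ge\mathbb E\log(1/P(S))\ge L(r)$. For the other inequality, use 2.1.2.1 with a ball of radius $r/2$ whose centre has law $P$. ∎

In 2.4.1.2, dilation by $\lambda=8m$ costs a fraction of at most $16/\lambda$. This order cannot be improved.

**Theorem 2.4.3.** For every $\lambda=2^k$, $k=0,1,2,\dots$, there are an entropy $F$, with some gauge $\varphi$, and a source $X$ on the line for which the integral below is positive and

$$F(X)\le\Big(1-\frac1{32\lambda}\Big)\int K_X(\lambda r)\,d\varphi(r).$$

**Proof**: See the Appendix.

## Section 2.5 Discussion and earlier work

Theorem 2.4.1 gives an axiomatic reason to consider the rate–distortion curve. Up to the stated errors, every entropy is a weighted sum of its values. The theorem also has a consequence that mentions no axioms: $\overline H\le28\,\underline H$. Thus the cost of describing a source progressively is comparable to what can be sent through its alphabet without error. In applications such as protein conservation (1), Conclusion 2.4.2 can be used with the original distances, without fitting a tree.

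For graphs, Fritz (4) and Zuiddam (5) characterized Shannon capacity as the least value of a multiplicative monotone function. Vrana (6) refined such functions to probability laws through type classes. He characterized the refinements by properties that include concavity and grouping. The passage from $\psi$ to $F$ in Theorem 1.3.2 follows his argument. The extension step in Theorem 2.2.2 is the Hahn–Banach method for ordered monoids, as in (4). In our setting concavity and grouping are conclusions, and a whole gauge must be prescribed. The main difference is Theorem 2.4.1. For a single graph, the ratio of graph entropy to zero-error capacity is unbounded, as follows from Feige's examples (13). The triangle inequality ties the graphs at different scales together and bounds the ratio for the linear gauge.

Lower bounds through large ultrametric subsets go back to Talagrand (7). They were developed in the skeleton theorem of Mendel and Naor (8), recently simplified and sharpened by Mendel (9). Given Part 1, applying those theorems to type classes offers another route to lower bounds of our kind. Our direct proof uses the random carving of Calinescu, Karloff and Rabani (14), in the two-radius form used by Naor and Tao (15). We run it with the optimal rate–distortion law. Integrals like ours, with a square root in the integrand, govern Gaussian processes, see (7) and Liu (16). Randomly shifted geometric scales and chained approximations are standard devices.

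# Part 3 – The real line, and the limits of exact uniqueness

The second entropy of (1), written as an integral, is

$$H_R(X)=\int_{-\infty}^{\infty}h(\Pr[X>t])\,dt.$$

This part shows that it lies in the range of Theorem 2.2.2, and uses it to separate calibrated entropies from each other.

## Section 3.1 The place of $H_R$

Let $Y$ be a source in $\mathbb R^n$ with the maximum distance. Tile $\mathbb R^n$ by a grid of half-open cubes of side $r$, with a continuous uniform shift independent of $Y$. Put

$$J_r(Y)=r\,H(\text{the cube containing }Y\mid\text{the shift}),\qquad J_0(Y)=0.$$

**Lemma 3.1.1.** $J_r(Y)$ is nondecreasing in $r$, and $J_r(Y)\le\sum_iH_R(Y_i)$.

**Proof**: See the Appendix.

**Theorem 3.1.2.** Every source $X$ on the line satisfies $\underline H(X)\le H_R(X)\le\overline H(X)$. Hence some calibrated entropy, which may depend on $X$, takes the value $H_R(X)$ at $X$. In particular $0.099\,H_K\le H_R\le e\,H_K$ on the line.

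**Proof**: For any $W$,

$$0\le H_R(X)-H_R(X|W)=\int I(\mathbf 1_{X>t};W)\,dt\le\Delta\,I(X;W).$$

So $H_R$ is concave, and the summation in the proof of 2.2.2 gives $H_R\le\overline H$.

Let $(Y,V)$ be a layered code. List the distances of $V$ as $d_0>\dots>d_k=0$, and put $M_j=s_{d_j}(V)$. Words with different values of $M_j$ are at distance at least $d_{j-1}$, so a half-open cube of that side determines $M_j$. Therefore

$$J_{d_{j-1}}(Y|M_{j-1})=d_{j-1}H(M_j|M_{j-1})+J_{d_{j-1}}(Y|M_j)\ge d_{j-1}H(M_j|M_{j-1})+J_{d_j}(Y|M_j).$$

Summing gives $H_U(V)\le J_{d_0}(Y)\le\sum_iH_R(Y_i)\le nH_R(X)$. ∎

## Section 3.2 Only ultrametrics determine entropy exactly

**Theorem 3.2.1.** All calibrated entropies agree on all sources in a space if and only if the space is ultrametric.

**Proof**: One direction is Theorem 1.4.1. A space that is not ultrametric has points $x,y,z$ with

$$a=D(x,y)\le b=D(y,z)<c=D(x,z).$$

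Let $X$ be uniform on them. By 2.1.2.1, $K(r)=\log3$ on $[0,a)$ and $K(r)=2/3$ on $[b,c)$.

Take a layered code $(Y,V)$ and put $R(r)=H(s_r(V))/n$. This function is nonincreasing. Inequality [1], applied to the entropy $X\mapsto K_X(r)$, gives $R(r)\le K(r)$.

Replace $x,y,z$ by the real numbers $0,1,2$. Two words with different values of $s_b(V)$ must have $x$ opposite $z$ in some coordinate, so they are now at distance 2. Give distinct values of $V$ the new distance 2 if their balls $s_b$ differ, and 1 otherwise. This is a layered code for the uniform source on $\{0,1,2\}$. Theorem 3.1.2 gives $R(0)+R(b)\le2h(1/3)$.

Return to the original distances. Since $a\ge c-b$,

$$H_K(X)-\frac{H_U(V)}n\ge(c-b)\Big(\log3-R(0)+\frac23-R(b)\Big)\ge(c-b)\log\frac43.$$

Thus $\underline H(X)<H_K(X)$. By 2.2.2 and 2.1.2.3, both are values of calibrated entropies. ∎

## Section 3.3 Discussion

The ultrametric spaces from which Sattath started are precisely those on which the axioms and calibration leave no choice. Elsewhere the choice is real but bounded. The factor 28 cannot be replaced by a number below 2. Indeed, for the uniform law on $\{1,\dots,N\}$ we have $K(r)\ge\log(N/(r+1))$. Hence $H_K\ge(1-o(1))N\log e$, while $H_R=(\frac12+o(1))N\log e$. The best factor remains unknown.

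The entropy $H_K$ applies to finite subsets of Euclidean space and does not depend on coordinates. It equals $H_U$ on ultrametric subsets and is comparable to $H_R$ on every straight line. We do not know whether one entropy can equal $H_R$ on all real sources simultaneously.

# Appendix

## Proof of Theorem 1.3.2

We use the standard estimate

$$nH(X)-|A|\log(n+1)\le\log|T_n(X)|\le nH(X).\tag*{[6]}$$

Let $\psi$ be a size function. It vanishes on a point, so it is nonnegative. Comparing $N^k$ with powers of 2 gives $\psi([N]_r)=\varphi(r)\log N$.

**Step 1: covering.** Suppose that $T$ has diameter at most $\Delta$ and a transitive isometry group, and let $\emptyset\ne S\subseteq T$. Then

$$\psi(S)\le\psi(T)\le\psi(S)+\varphi(\Delta)\log\Big(1+\frac{|T|}{|S|}\ln|T|\Big).\tag*{[7]}$$

To see this, draw $N=\lfloor(|T|/|S|)\ln|T|\rfloor+1$ independent uniform isometries $\pi_i$. The expected number of points outside $\bigcup_i\pi_iS$ is less than 1, so some choice covers $T$. Send each $t$ to $(i,\pi_i^{-1}t)$, for some $i$ with $t\in\pi_iS$. This shows that $T\le[N]_\Delta\times S$. Coordinate permutations act transitively on type classes, so [7] applies to type classes and their products.

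**Step 2: from $\psi$ to $F$.** First let all laws be rational. Concatenation gives $T_n\times T_{n'}\subseteq T_{n+n'}$, and $T_n\le[\,|T_n|\,]_\Delta$. By superadditivity the limit exists, and it is at most $\varphi(\Delta)H(X)$.

For 1, apply [7] to

$$S=\prod_wT_{n\Pr[W=w]}(X|W=w)\subseteq T_n(X).$$

By [6], $\log(|T_n|/|S|)=nI(X;W)+O(\log n)$. Divide by $n$ and pass to the limit.

For 2, take $W=M$. Words with different sequences of clusters are at distance exactly $r$. Words with a given sequence form a copy of $S$, of diameter at most $r$. So $T_n(X)$ is isometric to $[N]_r\times S$, where $\log N=nH(M)+O(\log n)$.

For 3, write the two laws as $(1-\varepsilon)P_0+\varepsilon P_1$ and $(1-\varepsilon)P_0+\varepsilon P_2$. By 1, each of the two values exceeds $(1-\varepsilon)F(P_0)$ by an amount between zero and the stated bound.

For 4, apply [7] and [6] to $(T_n)^k\subseteq T_{kn}$, divide by $k$, and let $k\to\infty$.

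We now check the axioms. A contraction $Y=f(X)$ induces a 1-Lipschitz map of $T_n(X)$ onto $T_n(Y)$. Any right inverse shows that $T_n(Y)\le T_n(X)$, which gives E1. The inclusion $T_n(X,Y)\subseteq T_n(X)\times T_n(Y)$ gives E2. For independent sources the two cardinalities differ by a polynomial factor, so [7] gives E3. Finally, 2 gives $F(b_r(p))=\varphi(r)h(p)$, which yields E4 and the gauge.

By 3, $F$ has a unique continuous extension. All these properties pass to it by rational approximation with the same support.

**Step 3: from $F$ to $\psi$.** Let $F$ be any entropy. Fix a space $A$ of diameter $\Delta>0$, and put $\omega(\varepsilon)=\sup_{p\le\varepsilon}F(b_\Delta(p))$. By E4, $\omega(\varepsilon)\to0$. An indicator of probability $p$ is the maximum of $k$ indicators of probability $p/k$. Hence $\omega(1)\le k\,\omega(1/k)<\infty$ for large $k$.

If random words $Y,Y'\in A^n$ satisfy $\Pr[Y_i\ne Y_i']\le\varepsilon$ for all $i$, then

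$$F(Y)\le F(Y')+n|A|\,\omega(\varepsilon).\tag*{[8]}$$

Indeed, $Y$ is a contraction of the tuple formed by $Y'$ and the variables $\Delta\cdot\mathbf 1[Y_i=a\ne Y_i']$, for $i\le n$ and $a\in A$. Apply E1 and E2.

With $n=1$, inequality [8] shows that $F$ is bounded and continuous in $P$. So $\psi(A)=\sup_PF(A,D,P)$ is finite. It is monotone by E1 and additive by E2 and E3. By continuity, it remains to show that $\psi(T_n(X))/n\to F(X)$ for rational $P$.

Let $Y$ consist of $n$ independent copies of $X$. Choose $Y'$ uniformly among the words of $T_n(X)$ nearest to $Y$ in Hamming distance. By symmetry and the law of large numbers, $\Pr[Y_i\ne Y'_i]$ is independent of $i$ and tends to zero. Then E3 and [8] give

$$nF(X)\le\psi(T_n(X))+o(n).$$

Conversely, let $Y$ be any source in $T_n(X)$. Rotate it by an independent uniform cyclic shift $\tau$, obtaining $Y'$. Each coordinate of $Y'$ has law $P$, and $Y$ is a contraction of $(Y',\tau)\in A^n\times[n]_\Delta$. Thus $F(Y)\le nF(X)+\psi([n]_\Delta)$. Taking the supremum gives $\psi(T_n(X))\le nF(X)+O(\log n)$. ∎

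## Completion of the proof of Theorem 2.2.2

We construct an entropy with gauge $\varphi$ and value $\underline H^\varphi(X)$ at $X$. For a space $T$, let $u(T)$ be the supremum of $H_U^\varphi(V)$ over sources $V$ on ultrametric spaces $\mathcal V\le T$. The function $u$ is monotone.

**Step 1: removing a bit.** We claim that

$$u(T\times[2]_r)\le u(T)+\varphi(r).\tag*{[9]}$$

Let $(f,c):\mathcal V\to T\times[2]_r$ decrease no distance, let $V$ be a source on $\mathcal V$, and put $M=s_r(V)$. For each value $w$ of $M$, choose a colour $c_w$ of positive conditional probability that maximizes $H_U^\varphi(V|M=w,\,c(V)=c_w)$. Define $V'$ by drawing $w$ with the law of $M$ and then drawing from the chosen conditional law.

Two points in the support of $V'$ either have the same colour or are at distance greater than $r$. In both cases $f$ does not decrease their distance. Hence $H_U^\varphi(V')\le u(T)$.

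For $t\ge r$ we have $H(s_t(V))=H(s_t(V'))$. For $t<r$,

$$H(s_t(V))\le1+H(M)+H(s_t(V)|M,c(V)).$$

Integrate and use the choice of the $c_w$. This gives $H_U^\varphi(V)\le\varphi(r)+H_U^\varphi(V')$, proving [9].

Call $B=\prod_i[2]_{r_i}$ a *box*, allowing the empty product. By [9], $u(B)\le\sum_i\varphi(r_i)$, and the uniform law gives equality. So $u$ is additive on boxes, and $u(T\times B)\le u(T)+u(B)$. Every space is $\le$ some box.

**Step 2: extension.** Write products by juxtaposition. Suppose that $\psi$ is monotone and additive on a class $\mathcal N$ that contains the boxes and is closed under products. For a space $T$ put

$$\mu=\sup\Big\{\frac{\psi(N_1)-\psi(N_2)}l:\ N_1,N_2\in\mathcal N,\ l\ge1,\ N_1\le N_2T^l\Big\}.$$

Then $0\le\mu<\infty$. We claim that $\psi(NT^a)=\psi(N)+a\mu$ is a well-defined monotone additive extension. It suffices to show that $N_1T^a\le N_2T^b$ implies $\psi(N_1)+a\mu\le\psi(N_2)+b\mu$.

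Let $c=\min(a,b)$ and choose a box $B\ge T^c$. Apply the assumed inequality $m$ times, reusing the factor $T^c$. This gives

$$(N_1T^{a-c})^m\le(N_2T^{b-c})^mB\qquad\text{for all }m.$$

If $a\le b$, it follows that $m\psi(N_1)\le m\psi(N_2)+\psi(B)+m(b-a)\mu$. Let $m\to\infty$.

If $k=a-b>0$, take any relation $N_3\le N_4T^l$ in the definition of $\mu$. Then

$$N_1^{ml}N_3^{mk}\le(N_1T^k)^{ml}N_4^{mk}\le N_2^{ml}N_4^{mk}B.$$

Apply $\psi$ and let $m\to\infty$, obtaining $k(\psi(N_3)-\psi(N_4))/l\le\psi(N_2)-\psi(N_1)$. Taking the supremum proves the claim. By Zorn's lemma, the extension continues to a size function on all spaces.

**Step 3: conclusion.** Let $nP$ be integral. Apply Step 2 to $u$ on boxes, starting with $T=T_n(X)$. If $B_1\le B_2T^l$, then

$$u(B_1)-u(B_2)\le u(T^l)\le l\,n\,\underline H^\varphi(X).$$

The last inequality holds because an ultrametric source placed in $T^l$ without decreasing distances is a layered code of length $ln$. We obtain a size function with gauge $\varphi$ and $\psi(T)\le n\underline H^\varphi(X)$. Apply 1.3.2.4 and let $n\to\infty$. This shows that $\inf_FF(X)=\underline H^\varphi(X)$ for rational $P$.

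For general $P$ and rational $\varepsilon\in(0,1)$, write $P=(1-\varepsilon)P'+\varepsilon P''$ with $P'$ rational. Repeat a code for $P'$ independently, and append ignored letters of law $P''$ making up a fraction $\varepsilon$ of the word. This gives

$$\underline H^\varphi(P)\ge(1-\varepsilon)\underline H^\varphi(P')=(1-\varepsilon)\inf_FF(P').$$

By 1.3.2.3 the right side tends to $\inf_FF(P)$ as $\varepsilon\to0$.

Finally, the entropies with gauge $\varphi$ satisfy $0\le F\le\varphi(\Delta)H$. They therefore form a compact set under pointwise convergence, since this bound preserves E4. So the infimum is attained. ∎

## Proof of Theorem 2.4.3

Put $q=32\lambda=2^{k+5}$, and let $X$ be uniform on $\{1,\dots,2^q\}$. Let $\varphi(r)$ count the integers $j\in\{0,\dots,q-1\}$ with $2^j\le r$. Then $\int g\,d\varphi$ is the sum of the left limits of $g$ at these points $2^j$. A set of diameter less than $2^{j+k}$ has at most $2^{j+k}$ letters. Hence

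$$\int K(\lambda r)\,d\varphi(r)\ge\sum_{j=0}^{q-1}(q-j-k)=\frac{q(q+1)}2-kq=:\Gamma,$$

and $0<\Gamma\le q^2$. By Theorem 2.2.2 it suffices to prove that $\underline H^\varphi(X)\le\Gamma-q$.

Take a layered code $(Y,V)$ of length $n$. Let $M_j$ be the open ball of radius $2^j$ around $V$, identified with the corresponding set of words. Then $M_q$ is constant and $H_U^\varphi(V)=\sum_{j<q}H(M_j)$. Put

$$v_j=\operatorname{vol}\big(M_j+[0,2^j)^n\big)^{1/n},\qquad y_j=\mathbb E\log(v_j/2^j).$$

We have $y_j\ge0$ and $y_q\le1$.

Fix a value of $M_{j+1}$. Its subclasses $M_j$, each thickened by $[0,2^j)^n$, are disjoint. By the Brunn–Minkowski inequality their total volume is at most $(v_{j+1}-2^j)^n$. Gibbs' inequality, the bound $\log(1-x)\le-x$ and Jensen's inequality now give

$$\frac{H(M_j|M_{j+1})}n\le\mathbb E\log\frac{v_{j+1}-2^j}{v_j}\le1+y_{j+1}-y_j-2^{-y_{j+1}-1}.$$

Summing from level $j$ upwards,

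$$\frac{H(M_j)}n\le q-j+1-y_j-\sum_{i=j+1}^q2^{-y_i-1}.$$

Summing again over $j$,

$$\frac{H_U^\varphi(V)}n\le\frac{q(q+1)}2+q-\sum_{j=1}^{q-1}\big(y_j+j\,2^{-y_j-1}\big).$$

Since $x\ge\log x$, the $j$-th summand is at least $\log(j/2)$. From $q!\ge(q/e)^q$ and $q\ge32$ we get $\sum_{j=1}^{q-1}\log(j/2)\ge q\log q-3q$. As $\log q=k+5$, the right side is at most $\Gamma-q$. ∎

## Proof of Lemma 3.1.1

Given the shift, the cube is determined by the indicators of $Y_i\ge t$, where $t$ runs over the grid points in coordinate $i$. These points have density $1/r$. Subadditivity of $H$ gives $J_r(Y)\le\sum_iH_R(Y_i)$.

For monotonicity, first let $n=1$ and put $\zeta(p)=-p\log p$. Then

$$J_r(Y)=\int\zeta\big(\Pr[x\le Y<x+r]\big)\,dx.$$

This is continuous and piecewise affine in $r$. Suppose that $r$ is not a difference of two values of $Y$. A small increase of $r$ adds each atom $a$ to the windows that start near $a-r$. With $p_a=\Pr[Y=a]$ and $w_a=\Pr[a-r<Y<a]$,

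$$\frac{dJ_r}{dr}=\sum_a\big(\zeta(w_a+p_a)-\zeta(w_a)\big)\ge\sum_a\big(\zeta(\Pr[Y\le a])-\zeta(\Pr[Y<a])\big)=0.$$

The inequality holds because $\zeta$ is concave and $w_a\le\Pr[Y<a]$.

For general $n$, allow a separate side $r_i$ in each coordinate. Let $C_i$ be the grid interval containing $Y_i$, and condition all entropies on the shifts. Put

$$G(r_1,\dots,r_n)=H(C_1,\dots,C_n)=\frac1{r_1\cdots r_n}\int\zeta\Big(\Pr\big[Y\in x+\textstyle\prod_i[0,r_i)\big]\Big)dx.$$

The integral is a finite sum of products of continuous piecewise affine functions of the individual $r_i$. So $G$ is continuous, and it is smooth near all but finitely many points of the diagonal.

Let $C_{-i}$ denote all the intervals except $C_i$. Then $G=H(C_{-i})+H(C_i|C_{-i})$, and the first term does not depend on $r_i$. By the case $n=1$, applied to the conditional laws of $Y_i$, the product $r_iH(C_i|C_{-i})$ is nondecreasing in $r_i$. Hence $r_i\,\partial_iG\ge-H(C_i|C_{-i})$. At the smooth points of the diagonal,

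$$\frac{dJ_r}{dr}=G+r\sum_i\partial_iG\ge H(C_1,\dots,C_n)-\sum_iH(C_i|C_{-i})\ge0,$$

by the chain rule. ∎
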